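\documentclass[hidelinks,reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\title{Near-Optimal Sample Complexity for Non-Gaussian Component Analysis: Recovering the Entire Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Non-Gaussian Component Analysis (NGCA), a random vector in $\R^n$ is pure gaussian noise outside an unknown $d$-dimensional subspace $E$, and the task is to find $E$. Tan and Vershynin showed that their Reweighted PCA algorithm finds one direction of $E$ in polynomial time, and Goyal and Shetty later recovered all of $E$. Nearly sharp sample bounds have been available for $d=1$, but not for general $d$.

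We give a spectral algorithm that recovers the entire $E$ to accuracy $\epsilon$, for every $d$ and every subgaussian distribution whose non-gaussianness at order $r$ is at least $\sigma$. Up to a factor $\log(ed)$, its sample size is of order
\[
\sigma^{-2}\big(n^{r/2}+\sqrt{nd^{r-1}}/\epsilon+n/\epsilon^2\big).
\]
For $d\le n/2$ we prove that no estimator can improve the last two terms. The first term is the known threshold for low-degree algorithms, and the second absorbs it when $d$ is proportional to $n$. We also disprove the conjecture that a single run of the original Reweighted PCA recovers the entire $E$.
\end{abstract}

\section{Introduction}

\subsection{Non-Gaussian Component Analysis}
Suppose that a data set consists of a signal confined to a subspace, together with gaussian noise in the remaining directions. Once the data are whitened, signal and noise have the same variance, and Principal Component Analysis (PCA) cannot tell them apart. Only the shape of the distribution identifies the signal. The standard model for this situation is the following.

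\begin{definition}[Isotropic NGCA model]
Let $E\subset\R^n$ be a subspace of dimension $d\ge1$. A random vector $X$ follows the isotropic NGCA model if
\begin{equation}\label{model}
X=(\tilde X,Z)\in E\oplus E^\perp,\qquad \E X=0,\qquad \E XX^T=I_n,
\end{equation}
where $Z$ is standard gaussian in $E^\perp$ and independent of $\tilde X$.
\end{definition}

Neither $E$ nor the law of $\tilde X$ is known. We ask how many independent copies of $X$ are needed to estimate $E$ when $d$ may grow with $n$.

\subsection{Previous work on NGCA}
The problem goes back to Blanchard et al.\ \cite{Bl}. Let $r$ denote the order of the moments that witness non-gaussianness. Vempala and Xiao \cite{VX} gave a polynomial-time algorithm for constant $d$. Tan and Vershynin \cite{TV} proved that Reweighted PCA finds at least one direction of $E$, with a sample bound that grows at least like $n^{2r-1}$. They conjectured that it finds all of $E$ whenever $\tilde X$ has no gaussian marginal. The conference version \cite{TV2} recovers $E$ by iteration, at a cost exponential in $d$. Goyal and Shetty \cite{GS} removed this exponential dependence. Their entropy method takes $\mathrm{poly}_r(n,1/\epsilon)$ time and samples, provided that every one-dimensional marginal of $\tilde X$ has a moment of order at most $r$ that is noticeably non-gaussian.

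Much more is known when $d=1$ and the first $r-1$ moments are gaussian. Dudeja and Hsu \cite{DH} gave a spectral estimator that uses about $n^{r/2}$ samples. Lower bounds for statistical queries \cite{DKS}, low-degree polynomials \cite{DH,MW} and sums of squares \cite{DKPP} suggest that efficient algorithms cannot do better. For independent components and $r=4$, the corresponding threshold $n^2$ was obtained by Auddy and Yuan \cite{AY}.

To our knowledge, the exponent $r/2$ had not been attained for general $d$, and the joint dependence on $n$, $d$ and $\epsilon$ had not been determined. We address both questions, under a hypothesis weaker than that of \cite{GS}.

\subsection{Pairwise reweighting in other contexts}
Our algorithm puts weights on pairs of sample points. Its closest relative is the matrix U-statistic of Damian, Lee and Bruna \cite{DLB}, extended in \cite{LM}. That estimator attains the exponent $r/2$ for multi-index regression with a hidden subspace of fixed dimension. In those papers the inputs are gaussian or spherically symmetric, so orthogonal polynomials are known in advance. In NGCA with large $d$ they are not, and the covariance of the polynomial features may have eigenvalues that grow like a power of $d$. We damp those eigenvalues by a ridge correction computed on a separate sample. The same device appears in the goodness-of-fit tests of Hagrass, Sriperumbudur and Balasubramanian \cite{HSB}.

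The test behind the algorithm combines the Kac--Bernstein rotation \cite{Kac} with Stein's identity, which was already used in \cite{Bl}. It can be read as a polynomial form of denoising score matching \cite{Vin}; score estimation was applied to NGCA in \cite{SNS}. Our moment bounds use the moment tensor identity of \cite{TV}. Our lower bound adapts the gaussian mixture argument of Cai and Zhang \cite{CZ} for singular subspaces.

\section{Main results}

We begin with a test that detects gaussian noise one direction at a time. Let $X$ be an isotropic random vector in $\R^n$ with subgaussian norm at most $K$, and let $r\ge3$ be an integer. \emph{All constants may depend on $r$ and $K$, and on nothing else.} Draw a standard gaussian vector $g$ independent of $X$, and put
\[
U=\frac{X-g}{\sqrt2},\qquad V=\frac{X+g}{\sqrt2}.
\]
If $X$ is gaussian, then $U$ and $V$ are independent. We therefore measure non-gaussianness in a direction $v$ by how well $\ip{U,v}$ can be predicted from $V$:
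\begin{equation}\label{rho}
\rho_r(v):=\sup\big\{\E\ip{U,v}p(V):\ p\text{ a polynomial on }\R^n,\ \deg p\le r-1,\ \E p(V)^2\le1\big\}.
\end{equation}
Let $f(V)$ be the least squares approximation of $U$ by polynomials in $V$ of degree at most $r-1$. Then $\rho_r(v)^2=\ip{v,\Theta_rv}$ for the \emph{test matrix} $\Theta_r:=\E f(V)f(V)^T$. Clearly $0\preceq\Theta_r\preceq\Theta_{r+1}\preceq I_n$.

\begin{theorem}[Gaussian test]\label{test}
A unit vector $v$ satisfies $\Theta_rv=0$ for all $r$ if and only if $\ip{X,v}$ is standard gaussian and independent of the projection of $X$ onto $v^\perp$.
\end{theorem}

\begin{theorem}[Gaussian test, robust]\label{robust}
For every unit vector $v$,
\[
\rho_r(v)\ge c\max_{j\le r}\big|\E\ip{X,v}^j-\E\ip{g,v}^j\big|.
\]
\end{theorem}

In the model \eqref{model}, the range of $\Theta_r$ thus lies in $E$. If $E$ is minimal, the range equals $E$ for all large $r$. Write $P_E$ for the orthogonal projection onto $E$.

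\begin{definition}[Gap]
The model \eqref{model} has \emph{gap $\sigma\in(0,1]$ at order $r$} if $\Theta_r\succeq\sigma^2P_E$.
\end{definition}

The hypothesis of \cite{GS} is that each unit $v\in E$ has a moment of order at most $r$ that differs from the gaussian one by at least $D$. By Theorem \ref{robust}, this implies a gap $\sigma=cD$. The gap can be much larger than $D$, because $p$ may depend on all coordinates. For the uniform distribution on a $d$-dimensional cube and $r=4$, one has $D=O(1/d)$, whereas $\sigma\ge c$ by Lemma \ref{product}.

The matrix $\Theta_r$ is defined by a regression on about $n^{r-1}$ features, and we will have far fewer samples than that. The following algorithm estimates a damped version of it.

\begin{algorithm}[H]
\caption{{\sc Ridge Reweighted PCA}$(F,\lambda,\beta)$}
\begin{algorithmic}[1]
\REQUIRE Data points $X_i$ in three blocks $I_0,I_1,I_2$ of size $N$, a subspace $F\subset\R^n$ of dimension $k$, a ridge parameter $\lambda>0$, a threshold $\beta>0$.
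\ENSURE An estimate $\hat E$ for $E$.
\STATE Draw independent standard gaussians $g_i$. Set $U_i=(X_i-g_i)/\sqrt2$ and $V_i=(X_i+g_i)/\sqrt2$.
\STATE Let $\kappa(x,y)=(\sqrt k+\ip{P_Fx,P_Fy})^{r-1}$, $G=(\kappa(V_i,V_j))_{i,j\in I_0}$ and $\kappa_x=(\kappa(x,V_i))_{i\in I_0}$. Define the weights $w(x,y)=\kappa(x,y)-\kappa_x^T(G+N\lambda I)^{-1}\kappa_y$.
\STATE Compute $\hat M=\frac1{2N^2}\sum_{i\in I_1,\,j\in I_2}w(V_i,V_j)\,(U_iU_j^T+U_jU_i^T)$.
\STATE Return the span $\hat E$ of the eigenvectors of $\hat M$ whose eigenvalues exceed $\beta$.
\end{algorithmic}
\end{algorithm}

For $N\ge n$ this takes $O(N^3)$ arithmetic operations and one $n\times n$ eigendecomposition.

\begin{theorem}[Guarantee for Ridge Reweighted PCA]\label{main}
There are constants $C,C_0,c_0>0$ with the following property. Let $X$ follow the model \eqref{model} with subgaussian norm at most $K$ and gap $\sigma$ at order $r$. Let $\epsilon\in(0,1)$, put $\ell=\log(ed)$, and suppose that
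\begin{equation}\label{rate}
N\ge\frac{C}{\sigma^2}\Big(\ell\,n^{r/2}+\frac{\sqrt{\ell\,n\,d^{r-1}}}{\epsilon}+\frac n{\epsilon^2}\Big).
\end{equation}
Run the algorithm twice on independent data, with $\beta=c_0\sigma^2$. In the first run take $F=\R^n$ and $\lambda=C_0n^{r/2-1}$. In the second, let $F$ be the output of the first and take $\lambda=C_0(1+k^{r-1}\log(ek)/N)$. Then with probability at least $0.9$, the final output satisfies
\[
\dim\hat E=d\quad\text{and}\quad\norm{P_{\hat E}-P_E}\le\epsilon .
\]
\end{theorem}

The algorithm is not told $d$. To reach confidence $1-\delta$, repeat it $O(\log(2/\delta))$ times with accuracy $\epsilon/3$, and return an output that lies within $2\epsilon/3$ of more than half of the outputs.

The first run is informative even when there is no gap.

\begin{theorem}[Guarantee without a gap]\label{nogap}
Let $X$ follow the model \eqref{model} with subgaussian norm at most $K$. Let $\sigma,\epsilon\in(0,1]$ and $N\ge Cn^{r/2}(\ell+\epsilon^{-2})/\sigma^2$. With probability at least $0.9$, the output $\hat E$ of the first run above has two properties. Every unit vector of $\hat E$ is within distance $\epsilon$ of $E$, and $\rho_r(v)\le\sigma$ for every unit vector $v\perp\hat E$.
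\end{theorem}

Suppose, as in the main theorem of \cite{TV}, only that some marginal has an $r$-th moment at distance $D$ from the gaussian one. Take $\sigma$ to be a small multiple of $D$. Then $\hat E\ne\{0\}$ by Theorem \ref{robust}. At a fixed confidence level, this gives the conclusion of that theorem with $n^{r/2}\log(ed)$ in place of $n^{2r-1}$.

Next we show that \eqref{rate} is close to optimal.

\begin{theorem}[Lower bound]\label{lower}
For each $r\ge3$ there are $K,c>0$, depending only on $r$, such that the following holds for $1\le d\le n/2$ and $0<\sigma,\epsilon\le c$. Suppose that an estimator based on $N$ samples achieves $\norm{P_{\hat E}-P_E}\le\epsilon$ with probability at least $0.9$, for every model \eqref{model} with $\dim E=d$, subgaussian norm at most $K$ and gap $\sigma$ at order $r$. Then
\[
N\ge\frac c{\sigma^2}\Big(\frac{\sqrt{n\,d^{r-1}}}{\epsilon}+\frac n{\epsilon^2}\Big).
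\]
\end{theorem}

No restriction is placed on running time. When $d\le n/2$ is proportional to $n$, the minimax sample complexity is therefore $\sigma^{-2}(n^{r/2}/\epsilon+n/\epsilon^2)$ up to one logarithm, and it is attained in polynomial time. For smaller $d$, the term $n^{r/2}/\sigma^2$ is the low-degree threshold; see Remark \ref{lowdeg}.

Finally, the original test matrices of \cite{TV} cannot give Theorem \ref{main}. With $X'$ an independent copy of $X$, they are
\[
\Phi_{X,\alpha}=\frac{\E e^{-\alpha|X|^2}XX^T}{\E e^{-\alpha|X|^2}},\qquad
\Psi_{X,\alpha}=\frac{\E e^{-\alpha\ip{X,X'}}X(X')^T}{\E e^{-\alpha\ip{X,X'}}}.
\]
Reweighted PCA keeps the eigenvectors whose eigenvalues differ from the gaussian values $(2\alpha+1)^{-1}$ and $\alpha(\alpha^2-1)^{-1}$ respectively.

\begin{theorem}[Counterexample for Reweighted PCA]\label{counter}
There is an isotropic subgaussian vector $X$ in $\R^3$ with no gaussian one-dimensional marginal such that, for all $|\alpha|<1/2$,
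\[
\Phi_{X,\alpha}e_1=(2\alpha+1)^{-1}e_1\quad\text{and}\quad\Psi_{X,\alpha}e_1=\alpha(\alpha^2-1)^{-1}e_1 .
\]
\end{theorem}

Both matrices are symmetric. So even with infinitely many samples, every eigenvector that Reweighted PCA keeps is orthogonal to the non-gaussian direction $e_1$.

\subsection{Organization of paper and notation}
Section \ref{sec:test} treats the gaussian test, Section \ref{sec:main} the two guarantees, Section \ref{sec:lower} the lower bound and Section \ref{sec:counter} the counterexample. Three concentration lemmas are proved in Appendix \ref{app}.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\norm\cdot$, $\norm\cdot_F$ for the operator and Frobenius norms. The notation $a\lesssim b$ means $a\le Cb$, and scalars in matrix inequalities stand for multiples of the identity. Throughout, $s=r-1$, $\ell=\log(ed)$ and $P_\perp=I_n-P_E$.

\section{Proof of the gaussian test}\label{sec:test}

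For a polynomial $p$, let $q(x)=\E\,p((x+g)/\sqrt2)$. The map $p\mapsto q$ is triangular with respect to degree. It is therefore a bijection on the polynomials of degree at most $s$, and also on those that depend only on $\ip{x,v}$. Gaussian integration by parts in $g$ gives
\begin{equation}\label{stein}
\sqrt2\;\E\ip{U,v}p(V)=\E\big[\ip{X,v}q(X)-\partial_vq(X)\big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{test}]
Take $v=e_1$. If $X_1$ is standard gaussian and independent of the other coordinates, the right side of \eqref{stein} vanishes for all $q$. Conversely, suppose that it vanishes for all $q$. Taking $q=x_1^j\,q_0(x_2,\dots,x_n)$ gives $\E X_1^{j+1}q_0=j\,\E X_1^{j-1}q_0$ for $j\ge0$. Hence $X$ has the same moments as $(g_1,X_2,\dots,X_n)$. Subgaussian laws are determined by their moments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
Let $\mu_j=\E\ip{X,v}^j$, and take $q=\ip{x,v}^{j-1}$ with $2\le j\le r$. The corresponding $p$ is a fixed polynomial in $\ip{x,v}$, so $\E p(V)^2\lesssim1$. Then \eqref{stein} gives $|\mu_j-(j-1)\mu_{j-2}|\lesssim\rho_r(v)$. The gaussian moments satisfy this recursion exactly, with the same initial values. The claim follows by induction on $j$.
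\end{proof}

We record two more facts for later use.

\begin{lemma}[Independent coordinates]\label{product}
If $X$ has independent coordinates, then $\Theta_r$ is diagonal.
\end{lemma}
\begin{proof}
The pairs $(U_j,V_j)$ are independent, and averaging a polynomial over all coordinates of $V$ but the $j$-th does not raise its degree. So the $j$-th coordinate of $f(V)$ depends only on $V_j$. Its mean is $\E U_j=0$.
\end{proof}

\begin{lemma}[Derivatives]\label{deriv}
If $\deg p\le s$, then $\E|\nabla^jp(V)|^2\le(2s)^j\,\E p(V)^2$ for all $j$.
\end{lemma}
\begin{proof}
The Hermite expansion shows that $\E|\nabla p_0(g)|^2\le s\,\E p_0(g)^2$ whenever $\deg p_0\le s$. Apply this to $p_0(g)=p((X+g)/\sqrt2)$ conditionally on $X$, and iterate.
\end{proof}

\section{Proof of guarantee for Ridge Reweighted PCA}\label{sec:main}

We first analyze a single run with a fixed subspace $F$ of dimension $k$. Put $m=k^s$. We assume that $N\ge\ell n^{r/2}$ and that we are in one of two cases, where $C_0\ge1$:
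\[
\text{(I)}\quad k=n,\ \ \lambda=C_0n^{r/2-1};\qquad\qquad\text{(II)}\quad k=d,\ \ \lambda=C_0(1+\ell m/N).
\]
In both cases,
\begin{equation}\label{standing}
N\ge n^{3/2},\qquad\lambda\ge C_0\max\{1,\ell m/N\}\ge\sqrt{m/N},\qquad n\lambda\le2C_0n^{r/2}.
\end{equation}

Let $\cH$ be the direct sum of the spaces of symmetric tensors over $F$ of orders $0,\dots,s$, so that $\dim\cH\le rm$. The feature map
\[
h(x)=\bigoplus_{j=0}^s\binom sj^{1/2}k^{(s-j)/4}\,(P_Fx)^{\otimes j}\in\cH
\]
satisfies $\ip{h(x),h(y)}=\kappa(x,y)$. Write $h=h(V)$ and $h_i=h(V_i)$, and set
\[
\Sigma=\E hh^T,\quad T=\E Uh^T,\quad\hat\Sigma=\frac1N\sum_{i\in I_0}h_ih_i^T,\quad W=(I+\hat\Sigma/\lambda)^{-1},\quad M=TWT^T.
\]
The Woodbury identity gives $w(x,y)=\ip{h(x),Wh(y)}$. Hence $\hat M$ is the symmetric part of
\begin{equation}\label{Mhat}
(T+\xi_1)W(T+\xi_2)^T,\qquad\text{where}\quad\xi_a=\frac1N\sum_{i\in I_a}U_ih_i^T-T .
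\end{equation}
The vector $P_\perp U$ is standard gaussian in $E^\perp$ and independent of $V$. Consequently $P_\perp T=0$ and $P_\perp M=0$.

The next three lemmas are proved in Appendix \ref{app}.

\begin{lemma}[Moments of the features]\label{features}
We have $\Sigma\succeq c$ and $\norm\Sigma_F\lesssim\sqrt m$. If $h'$ is an independent copy of $h$, $A\succeq0$ is fixed and $q\le32$, then
\[
\norm{\ip{h,Ah}}_{L^q}\lesssim\sqrt m\,\norm A_F,\qquad\norm{\ip{h,Ah'}}_{L^q}\lesssim\sqrt m\,\norm A .
\]
\end{lemma}

Define $\Theta^F=T\Sigma^{-1}T^T$. Then $\ip{v,\Theta^Fv}^{1/2}$ is the supremum in \eqref{rho} restricted to polynomials in $P_FV$. In particular, $\Theta^{\R^n}=\Theta_r$. The second lemma says that $W$ damps the large eigenvalues of $\Sigma$ without destroying the signal.

\begin{lemma}[Ridge weights]\label{pilot}
If $C_0$ is a large enough constant, then with probability at least $0.98$,
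\begin{equation}\label{good}
\norm{W^{1/2}\Sigma W^{1/2}}\le4\lambda\quad\text{and}\quad M\succeq c\,\Theta^F .
\end{equation}
\end{lemma}

We fix such a $C_0$ from now on.

\begin{lemma}[Concentration for $\xi_a$]\label{cross}
Let $B$ be a fixed linear map on $\cH$. Put $u=\norm{B\Sigma B^T}$ and $b=\norm{\,|Bh|^2}_{L^8}$. Then for $a=1,2$,
\begin{align*}
N\,\E\norm{\xi_aB^T}^2&\lesssim\ell\,(nu+b),\\
N\,\E\norm{P_\perp\xi_aB^T}^2&\lesssim nu+\tr(B\Sigma B^T)+b\sqrt{n/N}\ \lesssim\ nu+b .
\end{align*}
\end{lemma}

\begin{lemma}[Guarantee for one run]\label{onerun}
Let $0<\beta\le1$ and $N\ge C\ell n^{r/2}/\beta$. With probability at least $0.95$, the output satisfies
\begin{enumerate}[nosep]
\item[a)] $\displaystyle\norm{P_\perp P_{\hat E}}\lesssim\sqrt{\frac{n\lambda}{N\beta}}+\frac{\sqrt{\ell nm}}{N\beta}$;
\item[b)] $\ip{v,\Theta^Fv}\lesssim\beta$ for every unit vector $v\perp\hat E$.
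\end{enumerate}
\end{lemma}

\begin{proof}
Condition on a block $I_0$ for which \eqref{good} holds. Take a polar decomposition $TW^{1/2}=M^{1/2}J$, where $\norm J\le1$ and $J$ has rank at most $d$. By \eqref{Mhat},
\begin{equation}\label{expand}
\hat M=M+LM^{1/2}+M^{1/2}L^T+Q,
\end{equation}
where
\[
L=\tfrac12(\xi_1+\xi_2)W^{1/2}J^T,\qquad Q=\tfrac12(\xi_1W\xi_2^T+\xi_2W\xi_1^T).
\]
Put $R=n\lambda+\sqrt{nm}$, so that $R\lesssim n^{r/2}$ by \eqref{standing}. We apply Lemma \ref{cross} three times, using $\norm W\le1$ and the bound $b\lesssim\sqrt m\norm{B^TB}_F$ from Lemma \ref{features}.

\emph{The linear term.} Take $B=JW^{1/2}$. Then $u\le4\lambda$, $\tr(B\Sigma B^T)\le4d\lambda$ and $b\lesssim\sqrt{md}$. Also $b\sqrt{n/N}\lesssim n\sqrt{m/N}\le n\lambda$. Therefore
\begin{equation}\label{L}
\E\norm L^2\lesssim\ell R/N,\qquad\E\norm{P_\perp L}^2\lesssim n\lambda/N .
\end{equation}

\emph{The quadratic term.} Take $B=\Sigma^{1/2}W$. Then $u=\norm{\Sigma^{1/2}W\Sigma^{1/2}}^2\le16\lambda^2$ and $b\lesssim\sqrt m\norm{W\Sigma W}_F\lesssim m$. Thus
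\begin{equation}\label{half}
n\,\E\norm{\xi_2W\Sigma^{1/2}}^2\lesssim\ell\,n(n\lambda^2+m)/N\le\ell R^2/N .
\end{equation}
Next condition on the block $I_2$ and take $B=\xi_2W$. The parameters $u$ and $b$ are now functions of that block, and \eqref{half} says that $n\E u\lesssim\ell R^2/N$. For fixed $h$, the vector $\xi_2Wh$ is the centered average of $N$ independent copies of $U'\ip{h',Wh}$, where $(U',h')$ is an independent copy of $(U,h)$. Jensen's inequality, the Marcinkiewicz--Zygmund inequality in Hilbert space, and Lemma \ref{features} give
\[
\E b\le\norm{\,|\xi_2Wh|\,}_{L^{16}}^2\lesssim\frac1N\norm{\,|U'|\,}_{L^{32}}^2\norm{\ip{h',Wh}}_{L^{32}}^2\lesssim\frac{nm}N\le\frac{R^2}N .
\]
Apply Lemma \ref{cross} to $\xi_1$ and average over $I_2$. Doing the same with the two blocks exchanged, we obtain
\begin{equation}\label{Q}
\E\norm Q^2\lesssim\ell^2R^2/N^2,\qquad\E\norm{P_\perp Q}^2\lesssim\ell R^2/N^2 .
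\end{equation}

\emph{Eigenvectors.} By Markov's inequality, with conditional probability at least $0.98$ the four bounds in \eqref{L} and \eqref{Q} hold without the expectations. If $C$ is large, then on this event $\norm L^2\le\beta/8$ and $\norm Q\le\beta/4$. Since $2|\ip{x,LM^{1/2}x}|\le\frac12\ip{x,Mx}+2\norm L^2|x|^2$, the expansion \eqref{expand} yields
\begin{equation}\label{order}
M\preceq2\hat M+\beta .
\end{equation}
A unit vector $v\perp\hat E$ has $\ip{v,\hat Mv}\le\beta$, and so $\ip{v,Mv}\le3\beta$. Together with \eqref{good}, this proves b).

Let $A$ equal the inverse of $\hat M$ on $\hat E$ and zero on $\hat E^\perp$. Then $\norm A\le1/\beta$ and $P_{\hat E}=\hat MA$. By \eqref{order}, $\norm{M^{1/2}A}^2=\norm{AMA}\le3/\beta$. Since $P_\perp M^{1/2}=0$, we conclude that
\[
\norm{P_\perp P_{\hat E}}=\norm{P_\perp LM^{1/2}A+P_\perp QA}\lesssim\sqrt{\frac{n\lambda}{N\beta}}+\frac{\sqrt\ell\,(n\lambda+\sqrt{nm})}{N\beta}.
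\]
The first summand absorbs $\sqrt\ell\,n\lambda/(N\beta)$, because $\ell n\lambda\lesssim N\beta$. This proves a).
\end{proof}

The second run uses polynomials in only $d$ variables. We must check that this keeps the gap, even though $F$ approximates $E$ only to constant accuracy.

\begin{lemma}[Stability of the gap]\label{stable}
If $\dim F=d$ and $\norm{P_F-P_E}\le1/2$, then $\Theta^F\succeq c\,\Theta_r$.
\end{lemma}

\begin{proof}
The vector $P_\perp V$ is standard gaussian in $E^\perp$ and independent of $(U,P_EV)$. By averaging over it, we may restrict \eqref{rho} to polynomials of the form $p(P_EV)$.

The restriction $A:E\to F$ of $P_F$ is invertible with $\norm{A^{-1}}\le2$, and $\norm{P_FP_\perp}\le1/2$. So $A^{-1}P_FV=P_EV+\zeta$, where $\zeta=A^{-1}P_FP_\perp V$ is a centered gaussian vector with covariance at most $I$, independent of $(U,P_EV)$.

Let $\zeta'$ be an independent copy of $\zeta$, and put $\tilde p(x)=\E\,p(x+i\zeta')$ with $i=\sqrt{-1}$. This is a real polynomial of degree at most $s$, and Taylor's formula gives
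\[
\tilde p(x+\zeta)=\sum_{j=0}^s\frac1{j!}\big\langle\nabla^jp(x),\ \E_{\zeta'}(\zeta+i\zeta')^{\otimes j}\big\rangle .
\]
The tensors on the right are the Wick powers of $\zeta$. Hence the summands are orthogonal, those with $j\ge1$ are centered, and the $j$-th has second moment at most $|\nabla^jp(x)|^2/j!$. It follows that
\[
\E\ip{U,v}\,\tilde p(A^{-1}P_FV)=\E\ip{U,v}\,p(P_EV).
\]
By Lemma \ref{deriv}, also $\E\,\tilde p(A^{-1}P_FV)^2\lesssim\E\,p(P_EV)^2$. These two facts prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nogap}]
Apply Lemma \ref{onerun} in case (I) with $\beta=c_0\sigma^2$. If $c_0$ is small, part b) gives $\rho_r(v)\le\sigma/2$ for all unit $v\perp\hat E$. Since $\ell n^{r/2}\le N\sigma^2$, part a) gives
\begin{equation}\label{first}
\norm{P_\perp P_{\hat E}}\lesssim\big(n^{r/2}/(N\sigma^2)\big)^{1/2}.
\end{equation}
So $\norm{P_\perp P_{\hat E}}\le\epsilon$ when $C$ is large.
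\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $F$ be the output of the first run. By the preceding proof, with probability at least $0.95$ we have $\norm{P_\perp P_F}\le1/2$ and $\rho_r\le\sigma/2$ on the unit sphere of $F^\perp$. The first fact gives $\dim F\le d$. The second fact and the gap give $E\cap F^\perp=\{0\}$, so $\dim F\ge d$. For subspaces of equal dimension, $\norm{P_F-P_E}=\norm{P_\perp P_F}$. Lemma \ref{stable} now shows that $\Theta^F\succeq c\sigma^2P_E$.

Condition on such an $F$ and apply Lemma \ref{onerun} in case (II). If $c_0$ is small, part b) gives $E\cap\hat E^\perp=\{0\}$. With $m=d^{r-1}$, part a) gives
\[
\norm{P_\perp P_{\hat E}}\lesssim\sqrt{\frac n{N\sigma^2}}+\frac{\sqrt{\ell nm}}{N\sigma}+\frac{\sqrt{\ell nm}}{N\sigma^2}.
\]
By \eqref{rate} and $\sigma\le1$, we get $\norm{P_\perp P_{\hat E}}\le\epsilon<1$. As before, $\dim\hat E=d$ and $\norm{P_{\hat E}-P_E}\le\epsilon$.
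\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

We reveal $d-1$ directions of $E$ and hide the last one. Write $\R^n=\R^{d-1}\oplus\R^{n'}$, so that $n'-1\ge n/2$. Choose a maximal $4\epsilon$-separated subset of the ball of radius $64\epsilon$ in $\R^{n'-1}$, and lift it to the upper unit hemisphere of $\R^{n'}$. For small $\epsilon$, this gives a set $\mathcal W$ of at least $16^{n/2}$ unit vectors such that
\[
\norm{ww^T-w'w'^T}>2\epsilon\quad\text{and}\quad|w-w'|\lesssim\epsilon\qquad\text{for distinct }w,w'\in\mathcal W .
\]
An $\epsilon$-accurate estimate of $E_w=\R^{d-1}\oplus\R w$ determines $w$. Fano's inequality therefore has the following consequence.
\begin{itemize}
\item[(F)] If laws $(\mathbb Q_w)_{w\in\mathcal W}$ have pairwise Kullback--Leibler divergences at most $n/4$, then no estimator is $\epsilon$-accurate for $E_w$ with probability greater than $1/2$ under every $\mathbb Q_w$.
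\end{itemize}

Let $A\in\R^{d-1}$ have independent coordinates that take the values $-1,\frac12,\frac32$ with probabilities $\frac12,\frac14,\frac14$, rescaled to unit variance. Then $\E A_j=\E\sgn A_j=0$ and $\E A_j^3>0$. All our models have the form
\[
X=\big(A,\ Yw+(I-ww^T)g'\big),
\]
where $Y$ is a scalar and $g'$ is standard gaussian in $\R^{n'}$, independent of $(A,Y)$. Put $t=C_1\sigma$, where $C_1$ is a large constant. Since $\sigma\le c$, we may assume that $t\le1/2$.

\begin{lemma}\label{low1}
Under the hypotheses of Theorem \ref{lower}, $N\gtrsim n/(\sigma^2\epsilon^2)$.
\end{lemma}
\begin{proof}
Fix a smooth, compactly supported $\psi$ with $|\psi|\le1$ such that $\E\psi(g_1)g_1^j$ vanishes for $0\le j<r$ but not for $j=r$. Let $Y$ be independent of $A$, with density $1+t\psi$ relative to the standard gaussian law. Then $X$ is isotropic with bounded subgaussian norm. By Lemma \ref{product} and Theorem \ref{robust}, it has gap $ct\ge\sigma$.

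For a single sample, the divergence between the models $w$ and $w'$ is at most their $\chi^2$-divergence, which is at most
\[
2t^2\,\E\big(\psi(\ip{g',w})-\psi(\ip{g',w'})\big)^2\lesssim\sigma^2\epsilon^2 .
\]
By (F), $N\sigma^2\epsilon^2\gtrsim n$.
\end{proof}

\begin{lemma}\label{low2}
If in addition $d^s>n/\epsilon^2$, then $N\gtrsim\sqrt{nd^s}/(\sigma^2\epsilon)$.
\end{lemma}
\begin{proof}
Since $\epsilon$ is small, $d$ is large. So we may assume that $m:=\binom{d-1}s\ge1600$ and $m\gtrsim d^s$. Suppose that $N\le c_1\sqrt{nd^s}/(\sigma^2\epsilon)$ for a small constant $c_1$. Then also $N\le c_1d^s/\sigma^2$.

\emph{The models.} Let $y(A)\in\{\pm1\}^m$ have entries $\prod_{j\in S}\sgn A_j$, indexed by the sets $S$ of size $s$. This vector is isotropic. As $s\ge2$, it is orthogonal to every function of a single coordinate of $A$. For $\theta\in\R^m$ and an independent standard gaussian $z$, let
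\begin{equation}\label{Y}
Y=t\ip{\theta,y(A)}+\sqrt{1-t^2|\theta|^2}\;z .
\end{equation}
Call $\theta$ \emph{good} if $\big||\theta|^2-1\big|\le20/\sqrt m$ and $\E_A\exp(\ip{\theta,y(A)}^2/4)\le300$. If $\theta\sim N(0,I_m/m)$, then $|\theta|^2$ has variance $2/m$, and the exponential moment has mean $\sqrt2$. So $\theta$ is good with probability at least $0.99$. For good $\theta$, the vector $X$ is isotropic with bounded subgaussian norm.

\emph{The gap.} Let $\theta$ be good and let $v=(a,bw)$ be a unit vector in $E_w$. We use \eqref{stein} twice.

For $q=\sum_ja_j(x_j^2-1)$ we have $p=2q$ and $\E p(V)^2\lesssim|a|^2$, and the right side of \eqref{stein} equals $|a|^2\E A_1^3$. Hence $\rho_r(v)\gtrsim|a|$.

For $q=\sum_S\theta_S\prod_{j\in S}x_j$ we have $p=2^{s/2}q$ and $\E p(V)^2=2^s|\theta|^2$, and the right side equals $bt|\theta|^2(\E|A_1|)^s$. Hence $\rho_r(v)\gtrsim t|b|$. So the model has gap $ct\ge\sigma$.

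\emph{The divergences.} Replace the noise variance $1-t^2|\theta|^2$ in \eqref{Y} by $1-t^2$. For good $\theta$, the divergence between the original and the modified laws of the $N$ samples is $O(Nt^4/m)=O(c_1)$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Let $\mathbb Q_w$ be the modified law of the $N$ samples, averaged over $\theta\sim N(0,I_m/m)$. Under $\mathbb Q_w$, the estimator succeeds with probability at least $0.99\cdot0.8>1/2$.

The law of the $N$ copies $A^{(i)}$ of $A$ does not depend on $w$. Given these copies, the remaining $Nn'$ coordinates are centered and jointly gaussian under $\mathbb Q_w$, with covariance
\[
S_w=I+t^2(\Gamma-I_N)\otimes ww^T\succeq\tfrac34,\qquad\Gamma_{ij}=\ip{y(A^{(i)}),y(A^{(j)})}/m .
\]
The symmetrized divergence of two such gaussian laws is
\[
\tfrac12\tr\big[(S_w-S_{w'})S_{w'}^{-1}(S_w-S_{w'})S_w^{-1}\big]\le\norm{S_w-S_{w'}}_F^2\lesssim\sigma^4\epsilon^2\norm{\Gamma-I_N}_F^2 .
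\]
We have $\Gamma_{ii}=1$, and $\E\Gamma_{ij}^2=1/m$ for $i\ne j$. So the divergence between $\mathbb Q_w$ and $\mathbb Q_{w'}$ is $O(\sigma^4\epsilon^2N^2/m)=O(c_1^2n)$. For small $c_1$ this contradicts (F).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
If $d^s\le n/\epsilon^2$, then $\sqrt{nd^s}/\epsilon\le n/\epsilon^2$ and Lemma \ref{low1} suffices. Otherwise use both lemmas.
\end{proof}

\begin{remark}[The first term]\label{lowdeg}
The standard low-degree calculation \cite{DH,MW} reads as follows in our notation. Take the models of Lemma \ref{low1} with $d=1$ and $w$ uniform on the sphere. Against pure noise, the likelihood ratio is $\E_w\prod_i(1+t\psi(\ip{x_i,w}))$. Project it onto the span of the functions of at most $D$ samples; this span contains all polynomials of degree $D$. The Hermite expansion gives $|\E\psi(\ip{g,w})\psi(\ip{g,w'})|\le|\ip{w,w'}|^r$. So the projection has squared norm at most
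\[
\sum_{j=0}^D\binom Njt^{2j}\,\E|\ip{w,w'}|^{rj}\le\sum_{j=0}^D\big(Nt^2(rD/n)^{r/2}\big)^j .
\]
This is $1+o(1)$ when $N\sigma^2=o((n/D)^{r/2})$. It rules out low-degree tests, but not every polynomial-time algorithm.
\end{remark}

\section{Proof of the counterexample}\label{sec:counter}

The example is built from signed scale mixtures of gaussians. In this section, $k$ denotes the order of a moment and $\gamma_k=\E|g_1|^k$. Let $\cA$ be the set of sequences $a(k)=\int u^k\,\tau(du)$, $k\ge-1$, where $\tau$ is a signed measure on $(0,1]$ with
\[
\norm a:=\int u^{-1}|\tau|(du)<\infty .
\]
Multiplying two sequences convolves their measures multiplicatively, so $\cA$ is a unital Banach algebra. The mixture $\int N(0,u^2)\,\tau(du)$ has an even density $\psi_a$ relative to $N(0,1)$, and
\[
|\psi_a|\le\norm a,\qquad\E|g_1|^k\psi_a(g_1)=a(k)\gamma_k\quad(k\ge0).
\]

\begin{proof}[Proof of Theorem \ref{counter}]
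Choose $a_0\in\cA$ whose measure has a smooth density supported in $[\frac14,\frac12]$, such that $a_0(-1)=a_0(1)=a_0(3)=0$ and $a_0(5)\ne0$. Put $a=\eta a_0$ with $\eta>0$ small, so that $\norm a\le1/4$. We will choose $b_3,b_5\in\cA$ of norm at most $1/4$. Let $(Y,\theta)$ have the density
\[
1+\sgn(y)\psi_a(y)+\sqrt2\,\psi_{b_3}(y)\cos3\theta+\sqrt2\,\psi_{b_5}(y)\cos5\theta
\]
relative to the product of $N(0,1)$ and the uniform law on the circle. Set $X=(Y,\sqrt2\cos\theta,\sqrt2\sin\theta)$.

\emph{Marginals.} The density lies between $0$ and $2$, so $X$ is subgaussian. It contains only the harmonics $0,3,5$ in $\theta$, and $a(1)=0$, so $X$ is isotropic. For a unit vector $v=(v_1,v')$, expanding the fourth power gives $\E\ip{X,v}^4=3-\frac32|v'|^4$. Moreover, $\E Y^5=a(5)\gamma_5\neq0$. So no marginal is gaussian.

\emph{The matrix $\Phi$.} We have $|X|^2=Y^2+2$, and $|Y|$ has the law of $|g_1|$. So the $(1,1)$ entry is $(2\alpha+1)^{-1}$. The other entries of the first column vanish because the density has no first harmonic.

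\emph{The matrix $\Psi$.} Put $t=-\alpha$ and write $I_j=I_j(2t)$ for the modified Bessel functions, so that
\[
e^{2t\cos(\theta-\theta')}=I_0+2\sum_{j\ge1}I_j\cos j(\theta-\theta').
\]
This kernel couples only equal harmonics. Multiplication by $\cos\theta$ or $\sin\theta$ moves the harmonics $0,3,5$ to $1,2,4,6$. So the off-diagonal entries of the first column vanish. The same expansion gives
\[
\E e^{t\ip{X,X'}}=\sum_{j\in\{0,3,5\}}G_j(t)I_j,\qquad\E e^{t\ip{X,X'}}YY'=\sum_{j\in\{0,3,5\}}G_j'(t)I_j,
\]
where
\[
G_0(t)=\frac1{\sqrt{1-t^2}}+\sum_{k\text{ odd}}a(k)^2\gamma_k^2\frac{t^k}{k!},\qquad G_j(t)=\sum_{k\text{ even}}b_j(k)^2\gamma_k^2\frac{t^k}{k!}\quad(j=3,5).
\]
Let $\cD=(1-t^2)\frac d{dt}-t$. The $(1,1)$ entry has the gaussian value $t/(1-t^2)$ exactly when $\sum_j(\cD G_j)I_j=0$.

The recurrence $I_{j-1}-I_{j+1}=(j/t)I_j$, used for $j=4,3,2,1$, shows that $I_0=P_3I_3+P_5I_5$, where $P_3$ and $P_5$ are linear combinations of $t,t^{-1},t^{-3}$. It therefore suffices to solve
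\begin{equation}\label{ode}
\cD G_j=-P_j\,\cD G_0,\qquad j=3,5 .
\end{equation}

Since $\gamma_{k+2}=(k+1)\gamma_k$, the coefficient of $t^{k+1}$ in $\cD\sum_ke(k)\gamma_k^2t^k/k!$ is $\omega(k)(e(k+2)-e(k))$, where
\[
\omega(k)=\frac{(k+1)\gamma_k^2}{k!}=\frac2{\sqrt\pi\,\chi(k)},\qquad\chi(k)=\frac{\Gamma(\frac k2+1)}{\Gamma(\frac{k+3}2)}=\frac2{\sqrt\pi}\int_0^1\frac{u^{k+1}\,du}{\sqrt{1-u^2}} .
\]
The last expression for $\omega$ also defines $\omega(-1)$. Put $\delta(k)=a(k+2)^2-a(k)^2$, so that $\delta(-1)=\delta(1)=0$. As $\cD$ annihilates $(1-t^2)^{-1/2}$, we have $\cD G_0=O(t^4)$, and no negative powers occur in \eqref{ode}. Comparing coefficients, \eqref{ode} becomes
\begin{equation}\label{diff}
b_j(k+2)^2-b_j(k)^2=\sum_{i\in\{-1,1,3\}}c_{ji}\,\delta(k+i)\,\frac{\omega(k+i)}{\omega(k)}\qquad(k\ge0\text{ even}),
\end{equation}
with absolute constants $c_{ji}$. The three ratios on the right are
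\[
\frac{k+1}2\chi(k)^2,\qquad\frac{k+2}2\chi(k)^2,\qquad\frac{k+2}2\chi(k)^2\Big(1+\frac1{k+3}\Big).
\]
Each is a linear function of $k$ times an element of $\cA$. The measure of $k\mapsto\delta(k+i)$ has a smooth density supported in $[\frac1{16},\frac14]$. Multiplication by $k$ preserves this property, by integration by parts.

The right side of \eqref{diff} thus equals $\eta^2\int u^k\tau_j(du)$, where $\tau_j$ does not depend on $\eta$, is supported in $(0,\frac14]$, and defines an element of $\cA$. Put
\[
e_j(k)=\int\frac{u^k}{u^2-1}\,\tau_j(du),\qquad b_j=\tfrac18\,(1+64\eta^2e_j)^{1/2},
\]
where the square root is given by the binomial series in $\cA$. For small $\eta$ we have $\norm{b_j}\le1/4$, and \eqref{diff} holds.
\end{proof}

\begin{remark}[Inner products alone]
Tan and Vershynin also ask whether the law of $\ip{X,X'}$ alone characterizes the standard gaussian. It does not when $n\ge2$. In $\R^2$, define $\cA$ and $\psi_a$ as above, with the weight $u^{-2}$ and the mixtures $\int N(0,u^2I_2)\tau(du)$. Let $X$ have density $\psi_a+\sqrt2\,\psi_b\cos4\theta$ relative to $N(0,I_2)$, where $\theta$ is the polar angle. The Fourier expansion of $\cos^k$ gives
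\[
\E\ip{X,X'}^k=\Big(a(k)^2+\frac{k(k-2)}{(k+2)(k+4)}\,b(k)^2\Big)\E\ip{g,g'}^k .
\]
Take $b(k)=\eta\frac{k+2}{k+4}$ and $a(k)=\big(1-\eta^2\frac{k(k^2-4)}{(k+4)^3}\big)^{1/2}$. Since $\frac1{k+4}\in\cA$, both sequences lie in $\cA$ for small $\eta$, and the density is close to $1$. As $a(0)=a(2)=1$, the vector $X$ is well defined and isotropic. It is not gaussian, yet $\ip{X,X'}$ has the moments, and hence the law, of $\ip{g,g'}$. For $n>2$, append independent gaussian coordinates.
\end{remark}

\section{Discussion}

The three terms in \eqref{rate} have different origins. The first pays for locating $E$ roughly. The third pays for locating a direction in $\R^n$ precisely, and would be present even if the law of $\tilde X$ were known. The second arises because that law is unknown: one coordinate of $\tilde X$ can depend on the others through about $d^{r-1}$ free coefficients.

The results have some limitations. As in \cite{TV,GS}, the model is exactly isotropic, and we have not studied the effect of whitening with an estimated covariance. We have not tracked the dependence of the constants on $r$ and $K$. The lower bound concerns the class defined by the gap, which is wider than the class defined by one-dimensional moments. Finally, Theorem \ref{counter} refutes the conjecture as stated in \cite{TV}, and says nothing about the iterated algorithm of \cite{TV2}.

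\subsection{Conjectures and questions}
We expect that the factors $\log(ed)$ can be removed from \eqref{rate}. They enter only through matrix concentration inequalities. For $d$ much smaller than $n$, one can also ask whether Theorem \ref{lower} is attained by an inefficient estimator, and how the sample size decreases from $n^{r/2}$ as more running time is allowed.

\begin{thebibliography}{99}
\bibitem{AY} {\sc Auddy, A., and Yuan, M.} Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\bibitem{Bl} {\sc Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and M\"uller, K.-R.} In search of non-Gaussian components of a high-dimensional distribution. {\em J. Mach. Learn. Res. 7} (2006), 247--282.
\bibitem{CZ} {\sc Cai, T.~T., and Zhang, A.} Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. {\em Ann. Statist. 46} (2018), 60--89.
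\bibitem{DLB} {\sc Damian, A., Lee, J.~D., and Bruna, J.} The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{DKS} {\sc Diakonikolas, I., Kane, D.~M., and Stewart, A.} Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\em FOCS} (2017).
\bibitem{DKPP} {\sc Diakonikolas, I., Karmalkar, S., Pang, S., and Potechin, A.} Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.
\bibitem{DH} {\sc Dudeja, R., and Hsu, D.} Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
\bibitem{GS} {\sc Goyal, N., and Shetty, A.} Non-Gaussian component analysis using entropy methods. {\em STOC} (2019), 840--851.
\bibitem{HSB} {\sc Hagrass, O., Sriperumbudur, B., and Balasubramanian, K.} Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278.
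\bibitem{Kac} {\sc Kac, M.} On a characterization of the normal distribution. {\em Amer. J. Math. 61} (1939), 726--728.
\bibitem{LM} {\sc Latourelle-Vigeant, H., and Misiakiewicz, T.} Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
\bibitem{MW} {\sc Mao, C., and Wein, A.~S.} Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem{Pis} {\sc Pisier, G.} {\em Introduction to Operator Space Theory.} Cambridge University Press, 2003.
\bibitem{SNS} {\sc Sasaki, H., Niu, G., and Sugiyama, M.} Non-Gaussian component analysis with log-density gradient estimation. {\em AISTATS} (2016).
\bibitem{TV} {\sc Tan, Y.~S., and Vershynin, R.} Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. arXiv:1704.01041, version of April 2017.
\bibitem{TV2} {\sc Tan, Y.~S., and Vershynin, R.} Conference version of \cite{TV}. {\em COLT, PMLR 75} (2018), 498--534.
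\bibitem{Tro} {\sc Tropp, J.~A.} The expected norm of a sum of independent random matrices: an elementary approach. In {\em High Dimensional Probability VII}, Birkh\"auser, 2016.
\bibitem{VX} {\sc Vempala, S., and Xiao, Y.} Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329.
\bibitem{Ver} {\sc Vershynin, R.} {\em High-Dimensional Probability.} Cambridge University Press, 2018.
\bibitem{Vin} {\sc Vincent, P.} A connection between score matching and denoising autoencoders. {\em Neural Comput. 23} (2011), 1661--1674.
\end{thebibliography}

\appendix

\section{Concentration and moment bounds}\label{app}

We use three known matrix inequalities.
\begin{enumerate}
\item[(M1)] For independent positive semidefinite $D\times D$ matrices $A_i$,
\[
\E\Big\|\sum A_i\Big\|\lesssim\Big\|\sum\E A_i\Big\|+\log(eD)\,\E\max_i\norm{A_i}
\]
\cite[Theorem 5.1]{Tro}. For $N$ identically distributed summands, the expected maximum is at most $N^{1/q}(\E\norm{A_1}^q)^{1/q}$.

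\item[(M2)] For fixed matrices $A_i$ with $D$ rows and independent signs $\varepsilon_i$,
\[
\E\Big\|\sum\varepsilon_iA_i\Big\|^2\lesssim\log(eD)\,\nu,\qquad\nu=\max\Big\{\Big\|\sum A_iA_i^T\Big\|,\Big\|\sum A_i^TA_i\Big\|\Big\}.
\]
The number of columns does not enter. Indeed, the noncommutative Khintchine inequality \cite[Section 9.8]{Pis} bounds the $L^p$ norm of the Schatten $p$-norm of the sum by $C\sqrt p$ times the larger of the Schatten $p$-norms of $(\sum A_iA_i^T)^{1/2}$ and $(\sum A_i^TA_i)^{1/2}$. The two sums have the same trace, which is at most $D\nu$. So both norms are at most $D^{1/p}\sqrt\nu$, and we take $p=2\log(eD)$.

\item[(M3)] If $\Gamma$ is a standard gaussian matrix with at most $n$ rows and $A$ is fixed, then $\E\norm{\Gamma A}^2\lesssim n\norm A^2+\norm A_F^2$. This is Chevet's inequality \cite[Section 8.7]{Ver} combined with gaussian concentration.
\end{enumerate}

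The vectors $U$ and $V$ are subgaussian. The usual net argument gives, for $t\ge0$,
\begin{equation}\label{tail}
\mathbb P\big(|U|^2>C(n+t)\big)\le e^{-t},\qquad\mathbb P\big(|P_FV|^2>C(k+t)\big)\le e^{-t}.
\end{equation}
Conditioning on an independent copy $V'$ then gives $\norm{\ip{P_FV,P_FV'}}_{L^q}\lesssim\sqrt k$ for each fixed $q$. Also $\log(e\dim\cH)\lesssim\log(ek)$, and $N\ge n^{3/2}$ implies
\begin{equation}\label{num}
\log(en)\,N^{-7/8}\lesssim(nN)^{-1/2},\qquad n\log(en)\,N^{-3/4}\lesssim1 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{features}]
We may assume that $q$ is an integer. The tensor $H=\E h^{\otimes2q}$ satisfies $|H|^2=\E\kappa(V,V')^{2q}\lesssim m^q$. For $q=1$, this says that $\norm\Sigma_F^2\lesssim m$. By Cauchy--Schwarz,
\[
\E\ip{h,Ah}^q=\ip{A^{\otimes q},H}\le\norm A_F^q|H|,\qquad\E\ip{h,Ah'}^{2q}=\ip{H,A^{\otimes2q}H}\le\norm A^{2q}|H|^2 .
\]
This proves the two moment bounds.

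For the lower bound on $\Sigma$, let $\ip{\theta,\Sigma\theta}=1$. Write $\ip{\theta,h(x)}=p(x)=\sum_j\ip{p_j,(P_Fx)^{\otimes j}}$ with symmetric tensors $p_j$ over $F$. Lemma \ref{deriv} gives $|\E\nabla^jp(V)|\lesssim1$. On the other hand,
\[
\E\nabla^jp(V)=j!\,p_j+\sum_{i>j}\frac{i!}{(i-j)!}\,p_i\big[\E(P_FV)^{\otimes(i-j)}\big],
\]
where the brackets denote contraction. We have $|\E(P_FV)^{\otimes l}|^2=\E\ip{P_FV,P_FV'}^l\lesssim k^{l/2}$. Hence
\[
|p_j|\lesssim1+\sum_{i>j}k^{(i-j)/4}|p_i| .
\]
Downward induction on $j$ gives $|p_j|\lesssim k^{(s-j)/4}$. Therefore $|\theta|^2\le\sum_jk^{-(s-j)/2}|p_j|^2\lesssim1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pilot}]
The implied constants in this proof do not depend on $C_0$, and sums run over $I_0$.

\emph{First assertion.} Let $\varphi=(\Sigma+\lambda)^{-1/2}h$ and $\Delta=\frac1N\sum\varphi_i\varphi_i^T-\E\varphi\varphi^T$. Let $\Pi$ be the spectral projection of $\Sigma$ for $[\lambda,\infty)$, and $\Pi'=I-\Pi$. Then $\Pi'\Delta\Pi'\succeq-\Pi'(\E\varphi\varphi^T)\Pi'\succeq-\frac12$, and so
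\[
\Delta=\Pi'\Delta\Pi'+\Pi\Delta\Pi'+\Delta\Pi\succeq-\tfrac12-2\norm{\Pi\Delta}.
\]
If $\norm{\Pi\Delta}\le1/8$, it follows that $\hat\Sigma+\lambda\succeq(\Sigma+\lambda)/4$, and hence $\Sigma\preceq4\lambda W^{-1}$. By Markov's inequality, this has probability at least $0.99$ for large $C_0$ once we show that
\begin{equation}\label{goal}
\E\norm{\Pi\Delta}^2\lesssim1/C_0 .
\end{equation}

By \eqref{tail}, $|\varphi|^2\lesssim m/\lambda$ outside an event of probability $e^{-k}$. Also $\E\varphi\varphi^T\preceq I$ and $\norm{\,|\varphi|^2}_{L^q}\lesssim m/\lambda$. Splitting along that event,
\begin{equation}\label{var}
\big\|\E|\varphi|^2\varphi\varphi^T\big\|\lesssim m/\lambda+(m/\lambda)^2e^{-k/2}\lesssim m/\lambda .
\end{equation}

In case (II) we have $\log(e\dim\cH)\lesssim\ell$, and \eqref{tail} gives $\E\max_i|\varphi_i|^4\lesssim(m+\log^sN)^2/\lambda^2$. By symmetrization, (M2), (M1) and \eqref{var},
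\[
\E\norm\Delta^2\lesssim\frac{\ell m}{N\lambda}+\Big(\frac{\ell\,(m+\log^sN)}{N\lambda}\Big)^2\lesssim\frac1{C_0}.
\]
The last step uses \eqref{standing} and $\ell\le\log(eN)$.

In case (I) this argument would lose a factor $\log n$, so we use the small rank of $\Pi$. Put $a=\Pi\varphi$ and $\mu=m/\lambda^2=n/C_0^2$. The rank of $\Pi$ is at most $\norm\Sigma_F^2/\lambda^2\lesssim\mu$. So Lemma \ref{features} gives
\[
\norm{\,|a|^2}_{L^q}\lesssim\sqrt m\cdot\sqrt\mu/\lambda=\mu,\qquad\norm{\ip{\varphi,\varphi'}}_{L^q}\lesssim\sqrt\mu .
\]
By symmetrization, $\E\norm{\Pi\Delta}^2\le4N^{-2}\E\norm{SS^T}$ for $S=\sum\varepsilon_ia_i\varphi_i^T$. Expand
\[
SS^T=\sum_i|\varphi_i|^2a_ia_i^T+\sum_{i\ne j}\varepsilon_i\varepsilon_j\ip{\varphi_i,\varphi_j}\,a_ia_j^T .
\]
By (M1), \eqref{var} and \eqref{num}, the expected norm of the first sum is at most
\[
C\,\frac m\lambda\big(N+\log(en)N^{1/8}\mu\big)\lesssim\frac{Nm}\lambda .
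\]
The expected squared Frobenius norm of the second sum is at most $2N^2\,\E\ip{\varphi,\varphi'}^2|a|^2|a'|^2\lesssim N^2\mu^3$. Therefore
\[
\E\norm{\Pi\Delta}^2\lesssim\frac m{N\lambda}+\frac{\mu^{3/2}}N\lesssim\frac1{C_0},
\]
again by \eqref{standing}. This proves \eqref{goal}.

\emph{Second assertion.} The range $\mathcal S$ of $\Sigma^{-1}T^T$ has dimension at most $d$. Let the rows of $B$ be a basis of $\mathcal S$ that is orthonormal for the form $\ip{\cdot,\Sigma\,\cdot}$. Then $B\Sigma B^T=I$. By Lemma \ref{features}, $\norm B\lesssim1$ and $\norm{\,|Bh|^2}_{L^8}\lesssim\sqrt{md}$. Now (M1), \eqref{num} and \eqref{standing} give
\[
\E\norm{B\hat\Sigma B^T}\lesssim1+\log(en)N^{-7/8}\sqrt{md}\lesssim1+\sqrt{m/N}\lesssim\lambda .
\]
So with probability at least $0.99$, every $\theta\in\mathcal S$ satisfies
\[
\ip{\theta,W^{-1}\theta}=|\theta|^2+\ip{\theta,\hat\Sigma\theta}/\lambda\lesssim\ip{\theta,\Sigma\theta}.
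\]
Given $v\in\R^n$, take $\theta=\Sigma^{-1}T^Tv$, for which $\ip{\theta,\Sigma\theta}=\ip{T^Tv,\theta}=\ip{v,\Theta^Fv}$. By Cauchy--Schwarz,
\[
\ip{v,\Theta^Fv}^2\le\ip{v,Mv}\ip{\theta,W^{-1}\theta}\lesssim\ip{v,Mv}\ip{v,\Theta^Fv}.
\]
Hence $M\succeq c\,\Theta^F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cross}]
Put $y=Bh$ and $y_i=Bh_i$. These vectors lie in a space of dimension at most $\dim\cH$, so the logarithm in (M1) is $O(\log(en))$.

In a basis of $E^\perp$ we have $P_\perp\xi_aB^T=N^{-1}\Gamma Y$, where $Y$ has rows $y_i^T$ and $\Gamma$ is a standard gaussian matrix independent of $Y$. We have $\E\norm Y_F^2=N\tr(B\Sigma B^T)\le Nb$. By (M1) and \eqref{num},
\[
\E\norm Y^2\lesssim Nu+\log(en)N^{1/8}b\lesssim Nu+b\sqrt{N/n}.
\]
The second assertion now follows from (M3).

It remains to bound $P_E\xi_aB^T$, which has $d$ rows in a basis of $E$. By symmetrization and (M2),
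\[
\E\norm{P_E\xi_aB^T}^2\lesssim\frac\ell{N^2}\Big(\E\Big\|\sum|y_i|^2U_iU_i^T\Big\|+\E\Big\|\sum|U_i|^2y_iy_i^T\Big\|\Big).
\]
We apply (M1) to both sums. Cauchy--Schwarz gives $\norm{\E|y|^2UU^T}\lesssim b$. Splitting along the event in \eqref{tail} with $t=n$ gives
\[
\norm{\E|U|^2yy^T}\lesssim nu+nb\,e^{-n/2}\lesssim nu+b .
\]
In both sums the $i$-th summand has norm $|U_i|^2|y_i|^2$, whose $L^4$ norm is $O(nb)$. By \eqref{num}, the last term in (M1) is at most $C\log(en)N^{1/4}nb\lesssim Nb$. Both expectations are therefore $O(N(nu+b))$, which proves the first assertion.
\end{proof}

\end{document}
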